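# Beyond Pseudo-IID weights: an exact criterion for deep neural networks to be Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Much of the theory of initialization rests on the Gaussian Process limit of wide random networks, so it matters how much dependence between the weights this limit tolerates. Nait Saada, Naderi & Tanner (2024) proposed sufficient conditions, called Pseudo-IID. We give necessary and sufficient conditions in a much larger class, whose only symmetry is exchangeability of the rows. For nondegenerate activations and inputs, the limit holds exactly when the rows asymptotically have the right norm, are orthogonal, contain no large entry, and have independent Gaussian sums. The last requirement disappears when the activations are centered. We also describe every subsequential limit, Gaussian or not. The criterion shows that the Pseudo-IID theorem needs the row-sum hypothesis, which no moment condition of bounded order can replace. It covers low-rank and sparse layers whose rank or degree diverges arbitrarily slowly.

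## 1 Introduction

As the hidden layers of a randomly initialized network widen, its preactivations approach a Gaussian Process (GP). For iid Gaussian weights this is due to Neal (1996) with one hidden layer, and to Lee et al. (2018) and Matthews et al. (2018) with several. Nait Saada, Naderi & Tanner (2024), cited below as NNT, state the same limit for *Pseudo-IID* weights. These have exchangeable rows and columns, uncorrelated entries, and prescribed fourth and eighth moments. NNT ask whether some of these conditions are redundant.

This paper finds the exact conditions. We assume a mild bound on the size of a row, and row exchangeability, which any matrix acquires when its rows are shuffled. Theorem 1 reduces the GP limit to four properties of the rows. They are necessary for the activation at hand, and not only for universality over all activations. Theorem 2 gives the limit when they fail.

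**Why do row sums matter?** If the incoming activations $z_j$ have mean $\mu$, then
$$\sum_j W_{ij}z_j=\mu\sum_jW_{ij}+\sum_jW_{ij}(z_j-\mu).$$
The randomness of the previous layer can make the second term Gaussian, but it has no effect on the first. The Pseudo-IID conditions constrain only finitely many moments of the first term. For this reason Theorem 1 of NNT is false as stated, already for ReLU. Section 3.1 gives a counterexample and the exact repair.

### 1.1 Related work

For independent weights, the GP limit was extended beyond the Gaussian case by Hanin (2023) and Golikov & Yang (2022). Bassetti & De Palma (2026) treat convolutional networks with $2+\varepsilon$ moments when the activation grows linearly, and Jung et al. (2021) treat heavy tails. Balasubramanian & Ross (2025) and Celli (2026) obtain convergence rates for independent weights. We do not pursue rates here.

For dependent weights, the closest work is NNT. Huang et al. (2021) study orthogonal matrices, and Tsuchida et al. (2019) obtain GP mixtures from a family of partially exchangeable priors. Lee et al. (2023) take conditionally Gaussian weights with iid column variances. In that model they separate GP limits from GP mixtures, and relate the distinction to whether the largest weight vanishes. They allow heavy tails together with unbounded activations, which we do not. We know of no earlier necessary and sufficient condition for general exchangeable weights.

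Two classical ideas enter our proofs. The comparison of a permutation sum with an independent sum comes from Hájek (1961). The splitting of an exchangeable sum into a drift, large terms and a Gaussian part follows Kallenberg (1973). For necessity we add a rigidity statement, Lemma 4, which prevents non-Gaussian contributions from cancelling each other.

### 1.2 Organization of the paper

Section 2 states the results for fully connected and convolutional networks. Section 3 applies them to Pseudo-IID, low-rank, sparse and Hadamard weights, and Section 4 concludes. Appendices A and B prove Theorems 2 and 1, using the lemmas of Appendix C.

## 2 Gaussian Process behaviour in the row-exchangeable regime

Let $\mathcal X\subset\mathbb R^{N_0}$ be countable. For $x\in\mathcal X$ put $z^{(0)}(x)=x$ and
$$h_i^{(\ell)}(x)=\sum_{j=1}^{N_{\ell-1}}W^{(\ell)}_{ij}z_j^{(\ell-1)}(x)+b_i^{(\ell)},\qquad z_i^{(\ell)}(x)=\phi\big(h_i^{(\ell)}(x)\big),\qquad 1\le \ell\le L+1.$$
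The dimensions $N_0$ and $N_{L+1}$ are fixed. The hidden widths $N_\ell[n]$ tend to infinity with $n$, at arbitrary relative speeds. When needed, $[n]$ marks a finite-width quantity and $[*]$ its limit. Convergence in distribution of an array refers to its finite-dimensional marginals.

The biases are iid $\mathcal N(0,\sigma_b^2)$ with $\sigma_b\ge0$. The weight matrices are independent of each other and of the biases. The activation $\phi$ is Borel, and continuous if $\sigma_b=0$. We fix $\sigma_W>0$.

For a matrix $W$, write
$$S_i=\sum_jW_{ij},\qquad Q_{ii'}=\sum_jW_{ij}W_{i'j},\qquad \Lambda=|S_1|+Q_{11}^{1/2}.$$

**Definition 1 (Row-exchangeable regime).** The law of each $W^{(\ell)}$ is invariant under row permutations, and one of the following holds for all layers, uniformly in $n$:

- **(a)** $\phi$ is bounded and $\Lambda^{(\ell)}$ is tight.
- **(b)** $|\phi(t)|\le c+M|t|$ and $(\Lambda^{(\ell)})^2$ is uniformly integrable.
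- **(c)** $\phi$ is polynomially bounded and $\Lambda^{(\ell)}$ is bounded in $L^p$ for every finite $p$.
- **(d)** $|\phi(t)|\le c+M|t|$ and the entries of $W^{(\ell)}$ are centered and uncorrelated, with variance $\sigma_W^2/N_{\ell-1}$.

Case (d) contains the Pseudo-IID regime. Case (a) involves no moments.

Let $g^{(\ell)}$ be the centered GP on $\mathbb R^{N_0}$ with covariance
$$K^{(1)}(x,x')=\sigma_b^2+\frac{\sigma_W^2}{N_0}\langle x,x'\rangle,\qquad K^{(\ell+1)}(x,x')=\sigma_b^2+\sigma_W^2\,\mathbb E\big[\phi(g^{(\ell)}(x))\phi(g^{(\ell)}(x'))\big],$$
and set $\mu^{(\ell)}(x)=\mathbb E\phi(g^{(\ell)}(x))$. We say that layer $\ell$ *has the GP limit* if $(h_i^{(\ell)})_i$ converges in distribution to independent copies of $g^{(\ell)}$ on $\mathcal X$.

Necessity requires some nondegeneracy. For example, if $\phi$ is the identity, then $\sigma_W$ times a permutation matrix preserves the GP limit.

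**Definition 2 (Rich pair).** The pair $(\phi,\mathcal X)$ is *rich* in any of the following cases:

- **(R1)** $\phi$ is ReLU, $\sigma_b>0$, and $\mathcal X$ is infinite.
- **(R2)** $\phi$ is Lipschitz, $|\phi'|$ is not a.e. constant, and the closure $\overline{\mathcal X}$ contains infinitely many points of equal norm.
- **(R3)** $\phi$ is not a.e. equal to an affine function, $N_0\ge4$, and $\overline{\mathcal X}$ contains a nonempty relatively open subset of a sphere $\{\|x\|=r\}$ with $r>0$.

In particular, if $N_0\geq4$ and $\mathcal X$ is dense in some ball, every non-affine activation qualifies.

### 2.1 The row-exchangeable regime for fully connected networks

**Theorem 1 (Exact criterion for the GP limit).** *Consider a network in the row-exchangeable regime. Let $2\le\ell\le L+1$, and suppose that layers $1,\dots,\ell-1$ have the GP limit. Consider the following conditions on $W=W^{(\ell)}$:*

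- **(G1)** $Q_{11}\to\sigma_W^2$ *in probability.*
- **(G2)** $Q_{12}\to0$ *in probability (void if $W$ has one row).*
- **(G3)** $\max_j|W_{1j}|\to0$ *in probability.*
- **(G4)** *Either $\mu^{(\ell-1)}$ vanishes on $\mathcal X$, or $(S_i)_i$ converges in distribution to iid $\mathcal N(0,\sigma_W^2)$ variables.*

*Then:*

1. *Under (G1)–(G3), layer $\ell$ has the GP limit if and only if (G4) holds.*
2. *If $(\phi,\mathcal X)$ is rich, layer $\ell$ has the GP limit if and only if (G1)–(G4) all hold.*

By induction, for a rich pair and iid $\mathcal N(0,\sigma_W^2/N_0)$ first-layer weights, all layers have the GP limit exactly when every later matrix satisfies (G1)–(G4). For the logistic sigmoid, even the tightness in (a) can be dropped (Appendix B.4). The equivalence then holds for *every* sequence of row-exchangeable matrices.

To describe the other limits, we keep track of large entries. Reorder the columns of $W$ in rounds $t=1,2,\dots$. In round $t$, list the columns not yet listed that carry one of the $t$ largest entries, in absolute value, of one of the first $t$ rows. All ties are broken by index. Call the reordered matrix $B$. At most $t^2$ columns are listed after round $t$, so
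$$|B_{11}|=\max_j|W_{1j}|,\qquad B_{ij}^2\le Q_{ii}/t\quad\text{for } i\le t,\ j>t^2. \tag{1}$$

The *profile* of $W$ is $(S,Q,B)$, padded with zeros and viewed in a countable product of real lines. In any limit of profiles, $Q-\sum_{j\le J}B_{\cdot j}B_{\cdot j}^\top$ is positive semidefinite for every $J$. Hence the rows of $B$ are square summable and $Q-BB^\top$ is positive semidefinite.

**Theorem 2 (All infinite-width limits).** *Assume Definition 1 with (a), (b) or (c). Every subsequence has a further subsequence along which $W^{(1)}$ and the profiles of $W^{(2)},\dots,W^{(L+1)}$ converge in distribution. Along it, every layer converges in distribution. The limit laws are determined by $h^{(1)}(x)[*]=W^{(1)}[*]x+b^{(1)}$ and the following recursion.*

*The processes $z_j=\phi(h_j^{(\ell-1)}[*])$ are conditionally iid given their de Finetti measure $\nu$. Let $\mu$ and $C$ be the mean and covariance functions of $\nu$. Let $(S,Q,B)$ be the limit profile of $W^{(\ell)}$, with the profile, $(z_j)$ and the biases taken independent. Then*
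$$h_i^{(\ell)}(x)[*]=b_i^{(\ell)}+Y_i(x),\qquad Y_i(x)=S_i\,\mu(x)+\sum_{j\ge1}B_{ij}\big(z_j(x)-\mu(x)\big)+G_i(x), \tag{2}$$
*where, given all the other variables, $G$ is centered Gaussian with covariance $(Q-BB^\top)_{ii'}\,C(x,x')$.*

Both theorems extend to function space. Suppose $\mathcal X$ is dense, $\phi$ is Lipschitz, and every $\Lambda^{(\ell)}$ is bounded in $L^p$ for some $p>\max(2,N_0)$. Applying Lemma 1 layer by layer gives $\|h_i^{(\ell)}(x)-h_i^{(\ell)}(x')\|_p\le c\|x-x'\|$ uniformly in $n$. The Kolmogorov–Chentsov criterion then yields convergence in distribution for the locally uniform topology, as in the iid argument of Bassetti & De Palma (2026).

### 2.2 The row-exchangeable regime for convolutional networks

Let $D$ be a fixed finite set of filter offsets, and consider
$$h^{(\ell)}_{i,\alpha}(X)=b_i^{(\ell)}+\sum_{j=1}^{N_{\ell-1}}\sum_{\delta\in D}U^{(\ell)}_{i,j,\delta}\,z^{(\ell-1)}_{j,\alpha+\delta}(X).$$
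Here $z^{(0)}=X$, and afterwards $z=\phi(h)$ on a fixed finite set of pixels, with zero padding. View $U^{(\ell)}$ as a matrix with rows $(i,\delta)$ and columns $j$. Let $\Lambda^{(\ell)}$ be the total of the norms and absolute sums of the rows $(1,\delta)$, $\delta\in D$.

**Theorem 3 (GP limit for CNNs).** *Let the $U^{(\ell)}$ be independent, exchangeable in $i$, and satisfy (a), (b) or (c). Let $U^{(1)}$ have iid centered Gaussian entries. For $\ell\ge2$, suppose that $Q\to\sigma_W^2I$ entrywise and that the largest absolute entry of each row tends to zero, both in probability. Suppose also that the row sums converge to iid $\mathcal N(0,\sigma_W^2)$ variables. Then the channels of every layer converge to iid centered GPs, and for $\ell\geq2$ their covariance is*
$$K^{(\ell)}_{\alpha,\alpha'}(X,X')=\sigma_b^2+\sigma_W^2\sum_{\delta\in D}\mathbb E\big[z^{(\ell-1)}_{1,\alpha+\delta}(X)[*]\;z^{(\ell-1)}_{1,\alpha'+\delta}(X')[*]\big].$$

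This is the kernel found for Gaussian weights by Novak et al. (2019).

*Proof.* We use induction on $\ell$, regarding each incoming channel as a process indexed by $(X,\alpha)$. The proof of Lemma 2 applies to each of the $|D|$ sums over $j$, and Lemma 3 is unchanged. Proposition 2 in Appendix A shows that the processes $\sum_jU^{(\ell)}_{i,j,\delta}z^{(\ell-1)}_j$ converge jointly to $Y_{i,\delta}=S_{i,\delta}\mu+G_{i,\delta}$. These are iid centered GPs with covariance $\sigma_W^2(\mu\otimes\mu+C)$. The limit of the layer is $b_i+\sum_\delta Y_{i,\delta}(X,\alpha+\delta)$, which has the stated law. ∎

## 3 The criterion in practice

In this section $W=W^{(\ell)}$ has size $m\times N$, with $\ell\geq2$.

### 3.1 Pseudo-IID distributions revisited

NNT call $W$ Pseudo-IID if:

- (i) its rows and columns are exchangeable;
- (ii) its entries are centered and uncorrelated, with variance $\sigma_W^2/N$;
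- (iii) $\mathbb E|\sum_ja_jW_{ij}|^8=K\|a\|^8N^{-4}$ for a constant $K$ and all vectors $a$;
- (iv) $N^2\,\mathbb E[W_{i_1j}W_{i_2j}W_{i_3j'}W_{i_4j'}]\to\sigma_W^4\delta_{i_1i_2}\delta_{i_3i_4}$ for $j\ne j'$.

**Proposition 1.** *For every $k\geq8$ there are Pseudo-IID matrices with iid rows whose mixed moments of order at most $k$ equal those of iid $\mathcal N(0,\sigma_W^2/N)$ entries, and which have the following property. When they form the second layer of a ReLU network with Gaussian first layer, $h_1^{(2)}(x)$ has a non-Gaussian limit for every $x\neq0$.*

*Proof.* Gauss–Hermite quadrature gives a finitely supported law with the same first $k$ moments as $\mathcal N(0,1)$. Let the $\eta_i$ be iid with this law. Independently, let the $\zeta_{ij}$ be iid standard Gaussians, with row averages $\bar\zeta_i$. Set
$$W_{ij}=\frac{\sigma_W}{\sqrt N}(\zeta_{ij}-\bar\zeta_i)+\frac{\sigma_W}{N}\eta_i .$$
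Condition (i) is clear. If the $\eta_i$ were standard Gaussian, the entries would be iid $\mathcal N(0,\sigma_W^2/N)$. A mixed moment of order at most $k$ involves only the first $k$ moments of the $\eta_i$, so it takes its Gaussian value. This proves (ii)–(iv), with $K=105\sigma_W^8$.

Write $z_j=z_j^{(1)}(x)$, and let $\bar z$ be the average of these iid variables. Then
$$h_1^{(2)}(x)=b_1^{(2)}+\sigma_W\eta_1\bar z+\frac{\sigma_W}{\sqrt N}\sum_j\zeta_{1j}(z_j-\bar z).$$
By conditioning on $z$ and the law of large numbers, this converges to $\sigma_W\mu^{(1)}(x)\eta_1$ plus an independent Gaussian, and $\mu^{(1)}(x)>0$. If that sum were Gaussian, dividing characteristic functions would make $\eta_1$ Gaussian. ∎

The gap in the proof of NNT lies in the use of the central limit theorem of Blum et al. (1958). That theorem requires *infinitely* exchangeable sequences, whereas (i) supplies only finite ones. The distinction is already drawn by Chernoff & Teicher (1958).

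**Corollary 1 (Corrected Pseudo-IID theorem).** *Let $|\phi(t)|\le c+M|t|$, and let $W^{(1)}$ have iid $\mathcal N(0,\sigma_W^2/N_0)$ entries. Let the other layers satisfy (i), (ii), (iv) and $\mathbb EW_{11}^4=o(1/N)$, which is weaker than (iii). Then all layers have the GP limit if and only if (G4) holds for all $\ell\ge2$. In particular, they do whenever $\phi$ is odd.*

*Proof.* We are in case (d), and $\mathbb EQ_{11}=\sigma_W^2$. For $i=1,2$,
$$\mathbb EQ_{1i}^2=N\,\mathbb E[W_{11}^2W_{i1}^2]+N(N-1)\,\mathbb E[W_{11}W_{i1}W_{12}W_{i2}]\to\sigma_W^4\delta_{1i}.$$
Also $\mathbb E\max_jW_{1j}^4\le N\,\mathbb EW_{11}^4\to0$. Thus (G1)–(G3) hold, and part 1 of Theorem 1 applies. ∎

### 3.2 Examples of row-exchangeable distributions

Let $\epsilon$ be a fixed centered variable of variance one, with iid copies $\epsilon_t$. The family $\{(\sum_tv_t\epsilon_t)^2:\|v\|\le1\}$ is uniformly integrable. Indeed, truncating and recentering $\epsilon$ splits each sum into a part bounded in $L^4$ and a part uniformly small in $L^2$.

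**Low-rank weights.** Let $W=\sigma_WAP/\sqrt N$, where $P\in\mathbb R^{r\times N}$ consists of iid copies of $\epsilon$. Let $A$ be independent of $P$ and row-exchangeable, with $\Gamma=AA^\top$ of mean $I$. The weights are then as in (d).

Given $A$, the columns of $W$ are iid and centered, with covariance $\sigma_W^2\Gamma/N$. The uniform integrability above gives (G3), the weak law $Q-\sigma_W^2\Gamma\to0$, and Lindeberg's condition for the row sums. Hence (G1)–(G4) hold exactly when $\Gamma\to I$ entrywise in probability.

NNT take $A$ proportional to a uniformly random orthonormal frame, with $r$ proportional to $m$. For that choice $\mathbb E(\Gamma_{ii'}-\delta_{ii'})^2\le2/r$, so any $r\to\infty$ suffices.

**Structured sparse weights.** Take any mask with $d$ ones in each row, fill it with iid copies of $\sigma_W\epsilon/\sqrt d$, and shuffle the rows. The weights are as in (b). If $d\to\infty$, then (G1), (G3) and (G4) are the classical limit theorems for iid variables, and $\mathbb EQ_{12}^2\le\sigma_W^4/d$.

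Conversely, $Q_{11}\le d\max_jW_{1j}^2$, so (G1) and (G3) force $d\to\infty$. For a rich pair, no choice of weights in the regime has the GP limit with a bounded number of nonzero entries per row.

**Orthogonal and Hadamard weights.** If the law of $W$ is invariant under sign changes of its columns, then (G1)–(G3) imply (G4), by Lindeberg's theorem applied to the signs. This covers scaled Haar matrices, and scaled Hadamard matrices with shuffled rows and random column signs.

Without the signs, a shuffled Sylvester–Hadamard matrix still satisfies (G1)–(G3), but all its row sums except one vanish. Case (a) applies, and the layer has the GP limit for $\tanh$ but not for the sigmoid.

**No condition is redundant.** Write an iid $\mathcal N(0,\sigma_W^2/N)$ square matrix as $\widetilde W+S\mathbf 1^\top/N$, where $\widetilde W$ has zero row sums. Each of the following changes violates exactly one condition:

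- Doubling $\widetilde W$ violates (G1).
- Replacing every row of $\widetilde W$ by its first row violates (G2).
- Replacing $\widetilde W$ by $\sigma_W(\Pi-\mathbf 1\mathbf 1^\top/N)$, with $\Pi$ a uniform permutation matrix, violates (G3).
- Deleting $S$ violates (G4), provided $\mu^{(\ell-1)}$ does not vanish on $\mathcal X$.

### 3.3 Implications of the criterion

**Bayesian neural networks.** Formula (2) lists the ways in which a layer in this regime can leave the GP class: non-Gaussian row sums, a random Gram matrix, or entries that do not vanish. Proposition 1 shows that checking finitely many moments of a prior cannot justify replacing it by a GP.

**Edge of Chaos.** Under (G1)–(G4) the kernel recursion is the Gaussian one, so its fixed points and their stability are unchanged. If instead the rows are centered and (G1)–(G3) hold, then (2) gives a GP with kernel $\sigma_b^2+\sigma_W^2C$. Criticality must then be computed from this different recursion.

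## 4 Conclusion

For row-exchangeable weights, the GP limit is decided by the norms, inner products, largest entries and sums of the rows. Column exchangeability, uncorrelated entries and eighth moments are all unnecessary, while a condition on row sums is indispensable for uncentered activations. Convergence rates in this generality, and a converse to Theorem 3, are not addressed here.

## References

- D. Aldous. Exchangeability and related topics. *École d'Été de Probabilités de Saint-Flour XIII*, 1985.
- K. Balasubramanian, N. Ross. Finite-dimensional Gaussian approximation for deep neural networks: universality in random weights. arXiv:2507.12686, 2025.
- F. Bassetti, V. De Palma. Gaussian equivalence for CNN with non-Gaussian weights. arXiv:2610.25928, 2026.
- J. Blum, H. Chernoff, M. Rosenblatt, H. Teicher. Central limit theorems for interchangeable processes. *Canad. J. Math.*, 1958.
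- L. Celli. Wide neural networks with general weights: convergence rate and explicit dependence on the hyper-parameters. arXiv:2601.21539, 2026.
- H. Chernoff, H. Teicher. A central limit theorem for sums of interchangeable random variables. *Ann. Math. Statist.*, 1958.
- E. Golikov, G. Yang. Non-Gaussian tensor programs. *NeurIPS*, 2022.
- J. Hájek. Some extensions of the Wald–Wolfowitz–Noether theorem. *Ann. Math. Statist.*, 1961.
- B. Hanin. Random neural networks in the infinite width limit as Gaussian processes. *Ann. Appl. Probab.*, 2023.
- W. Huang, W. Du, R. Y. D. Xu. On the neural tangent kernel of deep networks with orthogonal initialization. *IJCAI*, 2021.
- P. Jung, H. Lee, J. Lee, H. Yang. α-Stable convergence of heavy-tailed infinitely-wide neural networks. arXiv:2106.11064, 2021.
- O. Kallenberg. Canonical representations and convergence criteria for processes with interchangeable increments. *Z. Wahrsch. Verw. Gebiete*, 1973.
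- H. Lee, F. Ayed, P. Jung, J. Lee, H. Yang, F. Caron. Deep neural networks with dependent weights: Gaussian process mixture limit, heavy tails, sparsity and compressibility. *JMLR*, 2023.
- J. Lee et al. Deep neural networks as Gaussian processes. *ICLR*, 2018.
- A. Matthews et al. Gaussian process behaviour in wide deep neural networks. arXiv:1804.11271, 2018.
- T. Nait Saada, A. Naderi, J. Tanner. Beyond IID weights: sparse and low-rank deep neural networks are also Gaussian processes. *ICLR*, 2024.
- R. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.
- R. Novak et al. Bayesian deep convolutional networks with many channels are Gaussian processes. *ICLR*, 2019.
- R. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 1954.
- R. Tsuchida, F. Roosta, M. Gallagher. Richer priors for infinitely wide multi-layer perceptrons. arXiv:1911.12927, 2019.

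## A Proof of Theorem 2: all infinite-width limits

The main step concerns a single layer and requires no symmetry of its weights.

**Proposition 2.** *Let $z_1[n],\dots,z_N[n]$ be exchangeable vectors in $\mathbb R^P$, with $N=N[n]\to\infty$ and $\|z_1[n]\|^2$ uniformly integrable. Suppose they converge in distribution to an infinite sequence $(z_j)$ with de Finetti measure $\nu$. Let $W[n]$ be independent of them, with $N$ columns and profile converging in distribution to $(S,Q,B)$. Then $(\sum_jW_{ij}[n]z_j[n])_i$ converges in distribution to $(Y_i)_i$ as in (2).*

Steps 1–3 prove this for the first $k$ rows, with $k$ fixed.

### A.1 Step 1: Reduction to deterministic weights and a random permutation

Let $\nu_n$ be the empirical measure of the $z_j[n]$. Given $\nu_n$, these vectors are a uniformly random ordering of its atoms, counted with multiplicity. So the conditional law of $W[n]z[n]$ given $(W[n],\nu_n)$ is unchanged when $W[n]$ is replaced by $B[n]$. It depends only on the profile and on $\nu_n$.

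We use a standard fact (Kallenberg, 1973; Aldous, 1985, Proposition 7.20). Exchangeable sequences of diverging length converge in distribution to a sequence with de Finetti measure $\nu$ if and only if their empirical measures converge in distribution to $\nu$, for the weak topology.

By independence and Skorokhod's theorem, we may assume that the profiles and the $\nu_n$ converge almost surely. Let $v_n$ and $v$ be the second moments of $\nu_n$ and $\nu$. Then $\liminf v_n\ge v$ almost surely, and uniform integrability gives $\mathbb Ev_n\to\mathbb Ev<\infty$. Therefore
$$\mathbb E|v_n-v|=\mathbb E(v_n-v)+2\,\mathbb E(v-v_n)_+\to0 .$$
Every subsequence thus has a further subsequence along which $\nu_n\to\nu$ almost surely in the Wasserstein distance $\mathcal W_2$.

By dominated convergence, it suffices to treat the following case. The profiles are deterministic and converge. The measures $\nu_n=N^{-1}\sum_j\delta_{y_j}$ are deterministic and converge to $\nu$ in $\mathcal W_2$. Finally, $z_j[n]=y_{\pi(j)}$ for a uniform permutation $\pi$.

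### A.2 Step 2: Reduction to independent activations

Let $Z_1,Z_2,\dots$ be iid with law $\nu$, and let $\hat\nu_n$ be the empirical measure of the first $N$. Choose $\pi$ uniformly among the minimizers of $\sum_{j\le N}\|y_{\pi(j)}-Z_j\|^2$.

For each fixed permutation $\tau$, the pair $(Z\circ\tau,\pi\circ\tau)$ has the same law as $(Z,\pi)$. Hence $\pi$ is uniform, and the differences $\Delta_j=y_{\pi(j)}-Z_j$ are exchangeable. Moreover,
$$\mathbb E\|\Delta_1\|^2=\mathbb E\,\mathcal W_2^2(\nu_n,\hat\nu_n)\to0 .$$
Indeed, $\mathcal W_2(\hat\nu_n,\nu)\to0$ almost surely by the strong law, and its square is at most the uniformly integrable quantity $2N^{-1}\sum_{j\leq N}\|Z_j\|^2+2v$.

Lemma 1, applied to each coordinate, now gives
$$\mathbb E\Big\|\sum_jB_{ij}[n]\Delta_j\Big\|^2\le16\big(|S_i[n]|+Q_{ii}[n]^{1/2}\big)^2\,\mathbb E\|\Delta_1\|^2\to0 .$$
It remains to find the limit of
$$\sum_jB_{ij}[n]Z_j=S_i[n]\mu+\sum_jB_{ij}[n]\xi_j,\qquad \xi_j=Z_j-\mu.$$

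### A.3 Step 3: Separation of large and small weights

Choose $J_n\to\infty$ so slowly that $\sum_{j\le J_n}(B_{ij}[n]-B_{ij})^2\to0$ for all $i\le k$. Then $\sum_{j\le J_n}B_{ij}[n]\xi_j$ converges in $L^2$ to $\sum_{j\geq1}B_{ij}\xi_j$.

The remainder is independent of this part. It equals $\sum_{j>J_n}a_j\otimes\xi_j$, where $a_j=(B_{ij}[n])_{i\le k}$. Its covariance is
$$\Big(Q[n]-\sum_{j\le J_n}a_ja_j^\top\Big)\otimes C\ \longrightarrow\ (Q-BB^\top)\otimes C,$$
with row indices restricted to $i\le k$. By (1), $\varepsilon_n=\max_{j>J_n}\|a_j\|\to0$. The Lindeberg sum at level $\delta>0$ is at most
$$\sum_{i\le k}Q_{ii}[n]\cdot\mathbb E\big[\|\xi_1\|^2\,\mathbf 1\{\varepsilon_n\|\xi_1\|>\delta\}\big]\to0 .$$
So the remainder converges to $G$, which proves Proposition 2. ∎

### A.4 Step 4: Propagation through the layers

Each coordinate of a profile, and each entry of $W^{(1)}$, is bounded in terms of at most two variables $|S_i|+Q_{ii}^{1/2}$. These have the law of $\Lambda$ and are tight. Prokhorov's theorem gives the subsequence, and the first layer converges along it.

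Suppose layer $\ell-1$ converges. Its neurons are exchangeable, because the rows of $(W^{(\ell-1)},b^{(\ell-1)})$ are exchangeable and independent of the earlier layers. Its activations converge by Lemma 3, and their squares are uniformly integrable by Lemma 2. Apply Proposition 2 on each finite subset of $\mathcal X$ and add the independent biases. This gives (2). ∎

## B Proof of Theorem 1: the exact criterion

### B.1 Step 1: Reduction to limit profiles

The profiles of $W^{(\ell)}$ are tight as in A.4. In case (d) this follows from $\mathbb ES_1^2=\mathbb EQ_{11}=\sigma_W^2$. By Lemmas 2 and 3, Proposition 2 applies along any subsequence on which they converge.

Now $\nu$ is deterministic: it is the law of $z=\phi(g^{(\ell-1)})$, and $\mu=\mu^{(\ell-1)}$. The characteristic function of the biases never vanishes and can be divided out. So layer $\ell$ has the GP limit if and only if, for every subsequential limit profile,
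$$\text{the }Y_i\text{ are iid centered GPs with covariance }\sigma_W^2\,\mathbb E[z(x)z(x')]. \tag{3}$$

### B.2 Step 2: The row sums

Assume (G1)–(G3). By row exchangeability, every limit profile has $Q=\sigma_W^2I$ and $B=0$. Hence $Y_i=S_i\mu+G_i$, where the $G_i$ are iid centered GPs with covariance $\sigma_W^2C$, independent of $S$.

Since $\mathbb E[z(x)z(x')]=C(x,x')+\mu(x)\mu(x')$, condition (G4) implies (3). Conversely, suppose (3) holds and $\mu(x)\ne0$ for some $x\in\mathcal X$. Dividing the characteristic function of $(Y_i(x))_{i\le k}$ by that of $(G_i(x))_{i\le k}$ shows that the $S_i$ are iid $\mathcal N(0,\sigma_W^2)$. This holds for every limit profile, which gives (G4) and proves part 1.

### B.3 Step 3: Necessity of (G1)–(G3)

Let $(\phi,\mathcal X)$ be rich, and let $\Theta=(S,Q,B)$ be a limit profile satisfying (3). Take any finite combination $F=\sum_xu_xz(x)$ with $\mathbb EF=0$ and $\mathbb EF^2=1$. Such combinations exist by Lemma 4.

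Put $X_i=\sum_xu_xY_i(x)$. By (3), the $X_i$ are iid $\mathcal N(0,\sigma_W^2)$. In (2) the row sums cancel, leaving
$$X_i=\sum_jB_{ij}F_j+\gamma_i .$$
Given $\Theta$, the $F_j$ are iid copies of $F$, and $\gamma$ is an independent centered Gaussian vector with covariance $Q-BB^\top$.

Write $\kappa_4$ for the fourth cumulant, and $\beta_i=\sum_jB_{ij}^4\le Q_{ii}^2$. All moments of $F$ are finite, and cumulants of independent variables add. Hence
$$\mathbb E[X_i^2\mid\Theta]=Q_{ii},\qquad \mathbb E[X_i^4\mid\Theta]=3Q_{ii}^2+\kappa_4(F)\beta_i .$$
Since $\kappa_4(F)\ge-2$, the second expression is at least $Q_{ii}^2$. Thus $Q_{ii}^2$ and $\beta_i$ are integrable. Taking expectations gives $\mathbb EQ_{ii}=\sigma_W^2$ and
$$3\operatorname{Var}(Q_{ii})+\kappa_4(F)\,\mathbb E\beta_i=0. \tag{4}$$

If $\mathbb E\beta_i>0$, then (4) forces $\kappa_4(F)$ to take the same nonpositive value for every such $F$. Lemma 4 excludes this. So $\beta_i=0$ almost surely, and (4) gives $Q_{ii}=\sigma_W^2$.

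It follows that $(X_1,X_2)$ is conditionally Gaussian, and
$$\sigma_W^4=\mathbb E[X_1^2X_2^2]=\sigma_W^4+2\,\mathbb EQ_{12}^2.$$
Every limit profile therefore has $Q_{11}=\sigma_W^2$, $Q_{12}=0$ and $B_{11}=0$. By tightness and (1), conditions (G1)–(G3) hold. Together with part 1, this proves part 2. ∎

### B.4 Tightness is automatic for the sigmoid

Let $\phi$ be bounded and positive, with $(\phi,\mathcal X)$ rich. The proof above uses no size condition other than tightness of $\Lambda=\Lambda^{(\ell)}$. Since $\mu>0$, this follows from (G1) and (G4).

It also follows from the GP limit. Otherwise there are $\delta>0$ and $t_n\to\infty$ with $\mathbb P(\Lambda>t_n)\ge\delta$ along a subsequence. Condition on this event, which is independent of the previous layer, and apply Proposition 2 to the single row $W_{1\cdot}/\Lambda$ along a further subsequence. Its limit profile satisfies $|S_1|+Q_{11}^{1/2}=1$. For $x\in\mathcal X\setminus\{0\}$ we have $C(x,x)>0$, so
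$$\mathbb E[Y_1(x)^2\mid\Theta]=S_1^2\mu(x)^2+Q_{11}C(x,x)>0.$$
But $h_1^{(\ell)}(x)-b_1^{(\ell)}$ stays tight under this conditioning, which forces $Y_1(x)=0$. This is a contradiction.

## C Lemmas used in the proofs of Theorems 1–3

The first lemma is a Khintchine-type inequality, proved by a standard symmetrization.

**Lemma 1.** *For exchangeable real variables $z_1,\dots,z_N$, a vector $a\in\mathbb R^N$ and $p\ge2$,*
$$\Big\|\sum_ja_jz_j\Big\|_p\le\sqrt{8p}\,\Big(\Big|\sum_ja_j\Big|+\|a\|\Big)\|z_1\|_p .$$

*Proof.* Assume $N\ge2$, and write
$$\sum_ja_jz_j=\bar z\sum_ja_j+T,\qquad T=\frac1N\sum_{j<k}(a_j-a_k)(z_j-z_k).$$
We have $\|\bar z\|_p\le\|z_1\|_p$. For a matching $M$ consisting of $\lfloor N/2\rfloor$ disjoint pairs, set $T_M=\sum_{\{j,k\}\in M}(a_j-a_k)(z_j-z_k)$.

A uniform matching contains every pair with the same probability, which is at least $1/N$. So the average of the $T_M$ is $\theta T$ with $\theta\ge1$, and $\|T\|_p\le\max_M\|T_M\|_p$.

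Swapping the variables within pairs shows that the terms of $T_M$ can be given independent random signs without changing its law. The inequalities of Khintchine and Minkowski then give
$$\|T_M\|_p\le\sqrt p\,\Big(\sum_{\{j,k\}\in M}(a_j-a_k)^2\Big)^{1/2}\|z_1-z_2\|_p\le\sqrt{8p}\,\|a\|\,\|z_1\|_p .\qquad∎$$

**Lemma 2 (Uniform integrability).** *Under (a), (b) or (c), $z_1^{(\ell)}(x)^2$ is uniformly integrable in $n$. Under (d), the same holds if layers $1,\dots,\ell$ have the GP limit.*

*Proof.* Case (a) is immediate. In cases (b) and (c), the bound $|h_1^{(1)}(x)|\le|b_1^{(1)}|+\Lambda^{(1)}\|x\|$ starts an induction on $\ell$. In case (c), Lemma 1 applied conditionally on $W^{(\ell)}$ propagates bounds on all moments.

In case (b), write $z_j=z_j^{(\ell-1)}(x)$ and, for $A>0$,
$$T=\sum_jW_{1j}z_j,\qquad T_A=\mathbf 1\{\Lambda\le A\}\sum_jW_{1j}z_j\mathbf 1\{|z_j|\le A\}.$$
Truncation preserves exchangeability. Lemma 1 therefore gives $\|T_A\|_4\le6A^2$ and
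$$\|T-T_A\|_2\le4\|\Lambda\|_2\,\big\|z_1\mathbf 1\{|z_1|>A\}\big\|_2+4\big\|\Lambda\mathbf 1\{\Lambda>A\}\big\|_2\,\|z_1\|_2 .$$
The right side tends to zero as $A\to\infty$, uniformly in $n$. So $T^2$ is uniformly integrable, and the linear bound on $\phi$ completes the step.

In case (d), $\mathbb Eh_1^{(1)}(x)^2=K^{(1)}(x,x)$. For $\ell\ge2$, the induction hypothesis and Lemma 3 give
$$\mathbb Eh_1^{(\ell)}(x)^2=\sigma_b^2+\sigma_W^2\,\mathbb Ez_1^{(\ell-1)}(x)^2\to K^{(\ell)}(x,x).$$
Since $h_1^{(\ell)}(x)$ converges in distribution to $g^{(\ell)}(x)$, convergence of the second moments makes its square uniformly integrable. The linear bound on $\phi$ again completes the step. ∎

**Lemma 3.** *If $h^{(\ell)}[n]$ converges in distribution to $h^{(\ell)}[*]$, then $\phi(h^{(\ell)}[n])$ converges in distribution to $\phi(h^{(\ell)}[*])$.*

*Proof.* This is clear for continuous $\phi$. Otherwise $\sigma_b>0$, so each coordinate has a density bounded by $1/\sigma_b$, and this bound passes to the limit. By Lusin's theorem, $\phi$ agrees with a continuous function outside a set of Lebesgue measure $\varepsilon$. Substituting that function changes any given $k$ coordinates with probability at most $k\varepsilon/\sigma_b$, both at finite width and in the limit. Let $\varepsilon\to0$. ∎

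**Lemma 4 (Rigidity).** *Let $(\phi,\mathcal X)$ be rich, with $\phi$ polynomially bounded, and let $\ell\ge1$. Let $\mathcal V$ consist of the finite linear combinations of $\{\phi(g^{(\ell)}(x)):x\in\mathcal X\}$ that have mean zero. There is no $\kappa\le0$ such that*
$$\kappa_4(F)=\kappa\,(\mathbb EF^2)^2\quad\text{for all }F\in\mathcal V. \tag{5}$$
*In particular, $\mathcal V\neq\{0\}$.*

*Proof.* Suppose that (5) holds with $\kappa\leq0$.

**Small increments.** Let $\phi$ be Lipschitz, with $|\phi'|$ not a.e. constant. Let $U,V$ be independent $\mathcal N(0,q)$ variables with $q>0$. By dominated convergence,
$$\theta^{-1}\big(\phi(U\cos\theta+V\sin\theta)-\phi(U)\big)\to\phi'(U)V\quad\text{in }L^4\text{ as }\theta\to0 .$$
The limit has fourth cumulant $3q^2\operatorname{Var}(\phi'(U)^2)>0$. So in cases (R1) and (R2) it suffices to find differences $\phi(U')-\phi(U)$ in the $L^4$ closure of $\mathcal V$, where $(U,U')$ is centered Gaussian with a fixed common variance and with correlation below, but arbitrarily close to, one.

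**Case (R1).** Put $\hat g^{(\ell)}(x)=g^{(\ell)}(x)/\|g^{(\ell)}(x)\|_2$. By homogeneity of ReLU, differences of the variables $\phi(\hat g^{(\ell)}(x))$ belong to $\mathcal V$. As $\mathcal X$ is infinite, it suffices to show that $x\mapsto\hat g^{(\ell)}(x)$ is injective and has relatively compact range in $L^2$.

For $\ell=1$ this holds because the family $g^{(1)}(x)$ is isometric to $(\sigma_b,\sigma_Wx/\sqrt{N_0})$. For the induction step, the family $g^{(\ell+1)}(x)$ is isometric to
$$\big(\sigma_b,\ \sigma_W\phi(g^{(\ell)}(x))\big)\in\mathbb R\oplus L^2.$$
After normalization these vectors have the form $(\cos\theta,\sqrt2\sin\theta\,\phi(\hat g^{(\ell)}(x)))$, which gives relative compactness. If two normalized vectors coincide, then so do the original ones, since their first coordinates equal $\sigma_b>0$. Then $g^{(\ell)}(x)$ and $g^{(\ell)}(x')$ have the same positive part, and by symmetry the same negative part. The induction hypothesis gives $x=x'$.

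**Passage to a sphere.** In cases (R2) and (R3), induction shows that $K^{(\ell)}(x,x)$ depends only on $\|x\|$ and is positive for $x\ne0$. It also shows that $x\mapsto\phi(g^{(\ell)}(x))$ is continuous into $L^4$ away from $0$. For the continuity, approximate $\phi$ by bounded continuous functions in $L^4(\mathcal N(0,q))$, uniformly for $q$ in a compact subset of $(0,\infty)$.

So (5) extends to mean-zero combinations over $\overline{\mathcal X}\setminus\{0\}$. If an approximating combination has a small nonzero mean, subtract a small multiple of a fixed $\phi(g^{(\ell)}(x_0))$ with nonzero mean. In particular, (5) holds for combinations of points of $\overline{\mathcal X}$ on one sphere whose coefficients sum to zero.

Let $q_\ell$ be the variance of $g^{(\ell)}$ on that sphere. Let $a_p=\mathbb E[\phi(\sqrt{q_\ell}Z)H_p(Z)]$, where $Z\sim\mathcal N(0,1)$ and $H_p$ is the probabilists' Hermite polynomial. By Mehler's formula, a correlation $c$ at layer $\ell$ becomes
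$$f_\ell(c)=q_{\ell+1}^{-1}\Big(\sigma_b^2+\sigma_W^2\sum_{p\ge0}\frac{a_p^2}{p!}c^p\Big)$$
at layer $\ell+1$. Since $\phi$ is not a.e. constant, $f_\ell$ is analytic and nonconstant on $(-1,1)$. It is continuous and strictly increasing on $[0,1]$, with $f_\ell(0)\geq0$ and $f_\ell(1)=1$. The affine map $f_0$ that sends the cosine between two inputs to their first-layer correlation has the same properties.

**Case (R2).** The sphere contains distinct points of $\overline{\mathcal X}$ that are arbitrarily close. By the properties of $f_0,\dots,f_{\ell-1}$, their correlations at layer $\ell$ are below one and tend to one, as required.

**Case (R3).** Let $\mathcal E\subset\mathbb R^6$ be the open convex set of positive definite $4\times4$ correlation matrices. As $N_0\ge4$, the given open part of the sphere contains four linearly independent points. The Gram map is a submersion there, so the cosine matrices of nearby quadruples fill an open subset of $\mathcal E$.

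Applied entrywise, each of $f_0,\dots,f_{\ell-1}$ maps an open box onto a set containing an open box. Hence the correlation matrices of $(g^{(\ell)}(x_a))_{a\le4}$ also fill a nonempty open subset of $\mathcal E$.

For $\rho\in\mathcal E$, let $Z\sim\mathcal N(0,\rho)$ have density $\gamma_\rho$. Put
$$\xi_a=\phi(\sqrt{q_\ell}Z_a)-a_0,\qquad F_u=\sum_{a=1}^4u_a\xi_a,\qquad\text{where }\sum_au_a=0.$$
Moments of $F_u$ are Gaussian integrals of polynomially bounded functions, so they are real analytic in $\rho$. The identity $\kappa_4(F_u)=\kappa(\mathbb EF_u^2)^2$ holds on an open set, and therefore on all of $\mathcal E$.

Take $\rho=I$, and write $v=\mathbb E\xi_1^2>0$. The choices $u=(1,-1,0,0)$ and $u=(1,1,-1,-1)$ give
$$2\kappa_4(\xi_1)=4\kappa v^2,\qquad 4\kappa_4(\xi_1)=16\kappa v^2.$$
Thus $\kappa=0$. With $u=(1,1,-1,-1)$, we conclude that
$$\sum_{a,b,c,d}u_au_bu_cu_d\operatorname{cum}(\xi_a,\xi_b,\xi_c,\xi_d)=0\quad\text{on }\mathcal E.$$

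Fix $p\ge2$, and apply to this identity the operator
$$\mathcal D=\partial_{\rho_{12}}\,\partial_{\rho_{34}}\,\partial_{\rho_{23}}^{\,p-1}\,\partial_{\rho_{14}}^{\,p-1}.$$
A term that omits an index does not depend on the correlations involving that index, so $\mathcal D$ annihilates it. The remaining terms add up to $24\operatorname{cum}(\xi_1,\xi_2,\xi_3,\xi_4)$. This cumulant is $\mathbb E[\xi_1\xi_2\xi_3\xi_4]$ minus three products of covariances. Each product depends only on the correlations of two disjoint pairs, so it is annihilated too.

Plackett's (1954) identity $\partial_{\rho_{ab}}\gamma_\rho=\partial_{t_a}\partial_{t_b}\gamma_\rho$ gives $\mathcal D\gamma_\rho=\partial_{t_1}^p\partial_{t_2}^p\partial_{t_3}^p\partial_{t_4}^p\gamma_\rho$. At $\rho=I$ this equals $\gamma_I(t)\prod_aH_p(t_a)$. Consequently
$$0=\mathcal D\,\mathbb E[\xi_1\xi_2\xi_3\xi_4]\Big|_{\rho=I}=a_p^4 .$$
All Hermite coefficients of order $p\ge2$ vanish, so $\phi$ is a.e. affine. This contradicts (R3). ∎
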